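# Resilient Actuation-Sensing-Communication Co-Design for Arbitrary Plant Structures: Tight Bounds on the Cost of Closing the Loop

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how few dedicated actuators, dedicated sensors and feedback links keep a structured linear system free of structurally fixed modes after any $k$ of these components fail. Devices may share a state, and any sensor may be linked to any actuator. Pequito, Khorrami, Krishnamurthy and Pappas solved this problem for plants whose state bipartite graph has a perfect matching. The optimum is then $a+s+\max\{a,s\}$, where $a$ and $s$ are the least numbers of actuators and sensors needed in open loop. We remove the matching assumption. For matching deficiency $d\ge1$, the optimum exceeds this expression by $O(\lambda d)$, where $\lambda$ is the least positive integer with $(\lambda^2d/(k+1)^2)^\lambda\ge d$. This order is attained for every $k\ge1$ and every sufficiently large $d$. The optimum is also at most $23$ times the same expression. Given robust open-loop placements, designs meeting these bounds are found in polynomial time, using randomization for the additive bound. From the plant alone, we obtain additive error $O(\lambda d)$, or ratio $69$, in time $f(d)\,\mathrm{poly}(n,k)$ for $n$ states. With $k$ part of the input, exact solution is NP-hard already for $d=3$.

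## I. Introduction

A decentralized controller for a power network or an industrial process depends on actuators, sensors and communication links. Each of these can break or be disabled by an attacker. Redundancy protects the closed loop, and the designer needs to know how much of it is required.

Pequito et al. [1] posed this question as the minimization of the total number of components, subject to the absence of structurally fixed modes after any $k$ failures. Their main design result [1, Theorem 4] solves it in polynomial time when the state bipartite graph has a perfect matching. The result is a separation principle. Actuators and sensors are chosen independently, and the number of links equals the larger of the two device counts. The resulting design consists of $k+1$ disjoint nominal designs.

Without a perfect matching, such replication can be far from optimal. If a maximum matching leaves $d$ states unmatched, replication costs at least $3(k+1)d$. Yet for the bidirected complete bipartite graph with sides $k\ge1$ and $d+k$, one local feedback loop at each state of the larger side suffices, at cost $3(d+k)$. Spare devices can therefore be shared. The difficulty is to wire them so that, after every failure, usable sensors are still connected to usable actuators.

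Co-design without failures is treated in [2]. For prescribed inputs and outputs, sparsest feedback patterns are studied in [3]. Resilience to link failures is studied in [4], which gives hardness results and a logarithmic approximation for a class of plants with a perfect matching. A strong structural variant appears in [5], and the protection of perfect matchings against one edge failure in [6]. Robust open-loop placement [7] is closely related to fault-tolerant matroid bases [8], [9]. The strongest results we know for it are due to Wang and Dong [10]. With at most one actuator per state, they give a $3/2$-approximation for $k=1$ and an exact algorithm running in time $2^{O((d+k)^4)}\mathrm{poly}(n)$. These open-loop results do not address the wiring. We know of no earlier guarantee for the general co-design problem beyond that of replication.

This paper makes four contributions: (*i*) a separation principle for all plants, with an additive and a multiplicative guarantee; (*ii*) a matching lower bound on the additive term, for all $k\ge1$ and all large $d$; (*iii*) approximation algorithms whose running time is exponential only in a polynomial of $d$; and (*iv*) NP-hardness of exact co-design at $d=3$.

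Section II formulates the problem, and Section III collects the tools. Section IV contains the results, Section V an example, and Section VI concluding remarks. Proofs are in the Appendix.

## II. Problem Formulation

Consider the system
$$x[t+1]=Ax[t]+Bu[t],\qquad y[t]=Cx[t],\qquad u[t]=Ky[t],$$
with state set $X=\{1,\dots,n\}$. Only the pattern $\bar A\in\{0,1\}^{n\times n}$ is given. The state digraph $\mathcal D(\bar A)$ has an edge $j\to i$ when $\bar A_{ij}=1$.

A *design* consists of a collection $U$ of actuators, a collection $Y$ of sensors, and a set $\mathcal K\subseteq Y\times U$ of *links*, which are the free entries of $K$. Actuators and sensors are called *devices*. As in [1], each device is attached to one state, and several may be attached to the same state.

*Definition 1:* A design is *$k$-resilient* if it has no structurally fixed modes after the removal of any set of at most $k$ devices and links. A collection of actuators (sensors) is *$k$-robust* if it gives structural controllability (observability) after the removal of any set of at most $k$ of its members. ◇

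The co-design problem, called $\mathcal P_2$ in [1], is the following.

$\mathcal P$: Given $\bar A$ and $k$, find a $k$-resilient design of minimum *cost* $|U|+|Y|+|\mathcal K|$. ○

Write $\mathrm{OPT}$ for the minimum, and put $\kappa=k+1$. Let $a_k$ and $s_k$ be the least sizes of $k$-robust actuator and sensor collections. Define
$$\Phi(U,Y)=|U|+|Y|+\max\{|U|,|Y|\},\qquad \Phi^*=a_k+s_k+\max\{a_k,s_k\}.$$
Uncontrollable and unobservable modes are fixed modes, so both collections of a $k$-resilient design are $k$-robust. In an optimal design every device has a link. Hence
$$\mathrm{OPT}\ge\Phi^*. \tag{1}$$

A *matching* is a set of edges of $\mathcal D(\bar A)$ with distinct tails and distinct heads. The *deficiency* $d$ is $n$ minus the size of a maximum matching. Theorem 4 of [1] gives equality in (1), and a polynomial-time solution, when $d=0$. From now on, $d\ge1$.

## III. Preliminaries and terminology

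A strongly connected component (SCC) is a *source* if no edge enters it, and a *sink* if no edge leaves it. These are the non-top and non-bottom linked SCCs of [1]. We regard a link as an additional edge from the state of its sensor to the state of its actuator. By [11], there are no structurally fixed modes if and only if

(a) every state lies in an SCC that contains a link, and

(b) the states are covered by disjoint cycles.

Call a pair $(L,R)$ of subsets of $X$ *deficient* if $|L|+|R|>n$ and $\mathcal D(\bar A)$ has no edge from $L$ to $R$. A link from $L$ to $R$ *crosses* the pair. By Hall's theorem, (b) holds exactly when every deficient pair is crossed.

*Lemma 1:* In a $k$-resilient design, at least $\kappa$ links end in each source of $\mathcal D(\bar A)$, and at least $\kappa$ links cross each deficient pair. A design is $k$-resilient if both of the following hold:

**C1** There are $\kappa$ nonempty sets of links, no two sets sharing a device, each of which makes $\mathcal D(\bar A)$ strongly connected.

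**C2** Each deficient pair is crossed by $\kappa$ links, no two of which share a device. ◇

Fix a realization $A$ whose nonzero entries are algebraically independent, and let $\mathbf e_x$ denote a unit vector. To an actuator and to a sensor at $x$ we associate, respectively,
$$\alpha_x=\mathbf e_x+\operatorname{im}A\in\mathbb R^n/\operatorname{im}A,\qquad \beta_x=\mathbf e_x+\operatorname{im}A^\top\in\mathbb R^n/\operatorname{im}A^\top .$$
Both spaces have dimension $d$. Linear-algebraic terms applied to devices refer to these vectors, and ranks can be computed by bipartite matching. A subspace *misses* a device if it does not contain its vector.

By Lin's criterion [12], an actuator collection is $k$-robust if and only if every source contains at least $\kappa$ of its members and every hyperplane misses at least $\kappa$ of them; compare [10, Proposition 2.2]. The same holds for sensors and sinks. The next lemma is a known sparsification [8, Proposition 3].

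*Lemma 2:* A $k$-robust collection contains a subcollection, computable in polynomial time and called a *core*, such that every hyperplane misses at least $\kappa$ core devices and every $i$-dimensional subspace contains at most $\kappa i$ of them. In particular, a core has at most $\kappa d$ members. ◇

We use three further published results.

**F1** (Eswaran and Tarjan [13]). A digraph with $\sigma$ sources and $\sigma'$ sinks can be made strongly connected, in polynomial time, by adding at most $\max\{\sigma,\sigma'\}$ edges, each from a sink to a source. An isolated SCC counts as both. We call these edges a *completion*. If the digraph is already strongly connected, we let the completion consist of one edge.

**F2** (Marcus, Spielman and Srivastava [14]; Cohen [15]). For every $\omega$, one can construct in polynomial time a $7$-regular bipartite multigraph with $\omega$ vertices on each side whose nontrivial singular values are at most $2\sqrt6$.

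**F3** (Wang and Dong [10, Theorem 4.5]). Consider a rank-$d$ matroid on $N$ elements, given by an independence oracle, together with disjoint groups of elements that have lower quotas. A smallest set that meets the quotas and spans after any $k$ deletions can be found deterministically in time $2^{O((d+k)^4)}\mathrm{poly}(N)$.

## IV. Resilient co-design for arbitrary plants

We first state the separation principle and its converse. We then describe the construction and its algorithmic consequences. Define
$$\lambda=\lambda(d,k)=\min\Big\{l\in\mathbb Z_{\ge1}:\ \big(l^2d/\kappa^2\big)^{l}\ge d\Big\}. \tag{2}$$
Note that $\kappa/\sqrt d\le\lambda\le\kappa$. Constants in asymptotic notation are absolute unless stated otherwise.

*Theorem 1:* Let $\bar A$ have deficiency $d\ge1$, and let $U$ and $Y$ be $k$-robust. In time polynomial in $n+|U|+|Y|$:

(i) a randomized algorithm returns, with probability at least $0.99$, a $k$-resilient design of cost at most $\Phi(U,Y)+O(\lambda d)$;

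(ii) a deterministic algorithm returns a $k$-resilient design of cost at most $23\,\Phi(U,Y)$.

Consequently,
$$\Phi^*\le\mathrm{OPT}\le\min\{\Phi^*+O(\lambda d),\ 23\,\Phi^*\}.\qquad ◇$$

Both algorithms add devices, which are counted in the cost, and the first may also move some. Resilience holds for all failure sets simultaneously, so the attacker may know the design.

*Theorem 2:* There are absolute constants $c>0$ and $d_0$ such that, for all $k\ge1$ and $d\ge d_0$, some plant of deficiency $d$ satisfies $\mathrm{OPT}\ge\Phi^*+c\lambda d$. ◇

*Remark 1:* For $k\ge1$ and $d\ge d_0$, the largest value of $\mathrm{OPT}-\Phi^*$ is therefore $\Theta(\lambda d)$. Solving (2) in three regimes gives:

| Number of failures | Largest value of $\mathrm{OPT}-\Phi^*$ |
|---|---|
| $k\le d^{1/2-\varepsilon}$, with $\varepsilon>0$ fixed | $\Theta_\varepsilon(d)$ |
| $k=\Theta(\sqrt d)$ | $\Theta(d\log d/\log\log d)$ |
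| $k\ge\sqrt d\,\ln d$ | $\Theta(k\sqrt d)$ |

By comparison, replication can lose an additive term of order $kd$ and a factor of order $\min\{k,d\}$. ◇

### A. Wiring robust collections

The first ingredient is an expander, a classical tool for fault tolerance [16]. Fix a maximum matching $M$, and let $M'\subseteq M$. Let $W^+$ be the set of states that are not tails of $M'$, and $W^-$ the set of states that are not heads. Both have size $\omega=n-|M'|$.

The *backbone of strength $D$ on $M'$* consists of $D$ copies of the multigraph in F2, directed from $W^+$ to $W^-$. Each edge is realized by a link with its own new sensor and its own new actuator. The backbone costs $21D\omega$.

*Lemma 3:* Let $(L,R)$ be deficient, and put $j=|L\cap W^+|$ and $j'=|R\cap W^-|$. Then:

(i) $|W^-\setminus R|\le j-1$, and in particular $j\ge1$;

(ii) the vectors $\alpha_x$ with $x\notin R$ span a space of dimension at most $j-1$;

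(iii) the vectors $\beta_x$ with $x\notin L$ lie in a hyperplane;

(iv) at least $D\min\{j,j'\}$ backbone links cross $(L,R)$. ◇

Thus the backbone handles the pairs for which $j$ and $j'$ are both large. When $j$ is small, few core actuators lie outside $R$. A random wiring then loses few of the links that leave $L$, and the backbone replaces them. To avoid paying twice, the same links must also serve C1. The following procedure arranges this.

**Procedure 1**: Put $q=\lceil\lambda d/\kappa\rceil$, so that $1\le q\le d$. Steps 1–3 are stated for actuators. They are also performed, independently, for sensors, with sinks in place of sources.

1. *Groups.* Compute a core of $U$. Add actuators at arbitrary states until there are $\kappa g_U$ of them, where $g_U=\max\{q,\lceil|U|/\kappa\rceil\}$. Split them into $g_U$ groups of size $\kappa$, reserving for each source one group that lies in it.

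2. *Bundles.* Start with each group as a class. While there are more than $2d$ classes, merge the two with the fewest core actuators. These two contain at most $2\kappa d/(2d+1)<\kappa$ core actuators. The result is $p_U=\min\{g_U,2d\}$ classes, each with at most $\kappa$ core actuators.

   The *bundle* of a class consists of its core actuators, brought up to exactly $\kappa$ by non-core actuators from a single group of the class. Call the latter *fillers*. Move all fillers of a bundle to one state, its *home*. If they come from a reserved group, choose the home in the same source. Choose the other homes so that no state is the home of more than two actuator bundles, which is possible since $p_U\le2n$.

3. *Layers.* Assign the members of each bundle to layers $1,\dots,\kappa$ by an independent uniformly random bijection. The bundled members of any group are now in distinct layers. Assign its other members bijectively to the remaining layers. Each layer then has one actuator from every group and one from every bundle.

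4. *Random links.* Let $p=\max\{p_U,p_Y\}$. On each side, distribute *slots* $1,\dots,p$ among the bundles as evenly as possible. Since $p_U,p_Y\ge q$, each bundle owns between $1$ and $2p/q$ slots. In layer $\ell$, a slot stands for the member of its bundle in that layer. For each $\ell$, take an independent uniformly random permutation $\pi_\ell$, and link sensor slot $i$ to actuator slot $\pi_\ell(i)$ for every $i$.

5. *Completion.* Let $G_\ell$ be $\mathcal D(\bar A)$ together with the links of layer $\ell$. Add a completion of $G_\ell$ using devices of layer $\ell$. This is possible because every source (sink) of $G_\ell$ contains a source (sink) of $\mathcal D(\bar A)$.

6. *Backbone.* Obtain $M'$ from $M$ by deleting each edge whose head is an actuator home or whose tail is a sensor home. Then $\omega\le5d$. Add the backbone of strength $D=1800\lambda$ on $M'$.

A link that is produced more than once is installed once. ○

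*Lemma 4:* The output of Procedure 1 satisfies C1. With probability at least $0.995$, it costs at most $\Phi(U,Y)+O(\lambda d)$. ◇

*Lemma 5:* The output of Procedure 1 satisfies C2 with probability at least $0.995$. ◇

### B. Computing a design from the plant alone

Theorem 1 needs robust collections as input, and the running time in F3 grows exponentially with $k$. The next lemma removes this dependence at the price of $2\kappa$ devices on each side.

*Lemma 6:* For every integer $m$ with $256d^4\le m\le\kappa$, we have $a_{m-1}/m\le a_k/\kappa+2$. The same holds for sensors. ◇

*Theorem 3:* Given $k$ and $\bar A$ of deficiency $d\ge1$, each of the following can be computed in time $2^{O(d^{16})}\mathrm{poly}(n,k)$:

(i) with probability at least $0.99$, a $k$-resilient design of cost at most $\mathrm{OPT}+O(\lambda d)$;

(ii) deterministically, a $k$-resilient design of cost at most $69\,\mathrm{OPT}$. ◇

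Unless P = NP, an algorithm with this running time cannot be exact.

*Theorem 4:* Problem $\mathcal P$, with $k$ given in unary, is NP-hard for strongly connected plants of deficiency $3$. ◇

## V. Illustrative example

The following plant shows that equality in (1) can fail by an amount linear in $d$, even for one failure. Let $k\ge1$, $d\ge4$ and $t=\lfloor d/2\rfloor-1$. Take a set $H$ of $k$ states and a set $Z$ of $d$ states, with all edges from $H$ to $H\cup Z$, including self-loops. For $i=1,\dots,t$, add states $v_i,c_i,c_i'$ with edges
$$v_i\to v_i,\qquad v_i\to c_i,\qquad c_i\to c_i',\qquad c_i'\to c_i,$$
and all edges from $c_i$ to $H$.

The states of $Z$ have no outgoing edges, and the other states are covered by disjoint cycles. Hence the deficiency is $d$. The sinks are the states of $Z$, and the sources are the $v_i$.

Placing $\kappa$ sensors on each state of $Z$ gives $s_k\le\kappa d$. Now place $\kappa$ actuators on each $v_i$ and one on each state of $H\cup Z$. This collection is $k$-robust, because any $k$ states of $H\cup Z$ can be matched from $H$. Thus $a_k\le\kappa t+d+k\le\kappa d$.

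Consider any $k$-resilient design. Let $I$ be the set of indices $i$ for which no link starts at $v_i$ or $c_i'$. For each $z\in Z$, the pair
$$L=\{z\}\cup\{v_i,c_i':i\in I\},\qquad R=X\setminus\{v_i,c_i:i\in I\}$$
is deficient. By Lemma 1, at least $\kappa d$ links therefore go from $Z$ to $R$. At least $|I|$ links end outside $R$, since the $v_i$ are sources. At least $t-|I|$ links start outside $Z$. So $|\mathcal K|\ge\kappa d+t/2$, and
$$\mathrm{OPT}-\Phi^*\ge t/2\ge d/4-1. \tag{3}$$

The example also explains the homes in Procedure 1. A link into $v_i$ helps to cover a state of $Z$ by a cycle only if another link continues that cycle. Step 6 supplies these continuations.

## VI. Conclusions and further research

The separation principle of [1] extends to every plant structure, up to an additive term $O(\lambda d)$ and up to an absolute constant factor. For $k\ge1$ and large $d$, the order of the additive term cannot be improved.

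The constants in Procedure 1 are large and have not been optimized, so its advantage over replication is asymptotic. Theorem 2 concerns the distance between $\mathrm{OPT}$ and $\Phi^*$, and does not exclude algorithms that approximate $\mathrm{OPT}$ more closely. We leave open that question, and the exact complexity of $\mathcal P$ for $d\in\{1,2\}$.

## APPENDIX

**Proof of Lemma 1:** Removing all links that end in a source violates (a). Removing all links that cross a deficient pair violates (b). Conversely, one failure affects at most one of the sets in C1 and, for each pair, at most one of the links in C2. So (a) and (b) survive $k$ failures. ■

**Proof of Lemma 2:** Remove a maximal independent subcollection $\kappa$ times in succession, and let the core be the union of the removed sets. A subspace of dimension $i$ contains at most $i$ members of each set. Every non-core device lies in the span of each set. So a hyperplane that misses a non-core device misses a member of each of the $\kappa$ sets. Any other hyperplane misses only core devices, and at least $\kappa$ of them by robustness. ■

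**Proof of Lemma 3:** We have $|X\setminus R|\le|L|-1$. The matching $M'$ maps the $|L|-j$ states of $L\setminus W^+$ injectively into $X\setminus(R\cup W^-)$. This proves (i).

The columns of $A$ indexed by $L$ lie in $V=\operatorname{span}\{\mathbf e_x:x\notin R\}$, and $\dim V\le|L|-1$. Those indexed by $L\setminus W^+$ are independent, because they are matched and $A$ is generic. Thus $\dim(V\cap\operatorname{im}A)\ge|L|-j$, which proves (ii).

The columns indexed by $L$ are dependent, so some nonzero $v\in\ker A$ is supported in $L$. This vector is orthogonal to $\operatorname{im}A^\top$ and to every $\mathbf e_x$ with $x\notin L$. This proves (iii).

By (i), $j+j'>\omega$. By the expander mixing lemma [16], the number of edges from $L\cap W^+$ to $R\cap W^-$ in one copy of the multigraph is at least
$$\frac{7jj'}{\omega}-2\sqrt6\sqrt{jj'\Big(1-\frac j\omega\Big)\Big(1-\frac{j'}\omega\Big)}\ \ge\ (7-2\sqrt6)\frac{jj'}\omega\ \ge\ \min\{j,j'\}.$$
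The last step uses $7-2\sqrt6>2$ and $\max\{j,j'\}>\omega/2$. ■

**Proof of Lemma 4:** The layers share no device, so Step 5 gives C1.

Condition on the assignment of devices to layers, and fix a layer $\ell$. It has $g_U-p_U$ unbundled actuators. Let $z_\ell$ be the number of sources of $G_\ell$ that contain none of them. We claim that $\mathbb E z_\ell\le1+\ln p$.

For each sensor slot $i$, choose an actuator of layer $\ell$ whose state reaches the state of that slot in $\mathcal D(\bar A)$. One exists because every source contains an actuator of the layer. If it is bundled, let $f(i)$ be one of its slots. Otherwise leave $f(i)$ undefined. The partial map $f$ does not depend on $\pi_\ell$.

Let $Q$ be a source counted by $z_\ell$. It is closed under taking predecessors in $G_\ell$. It contains an actuator of the layer, which must be bundled, and hence it contains the state of a sensor slot. The sensor slots located in $Q$ thus form a nonempty set that $\pi_\ell^{-1}\circ f$ maps into itself. This set contains a cycle of that map, and different sources give disjoint cycles.

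Write $(p)_r=p(p-1)\cdots(p-r+1)$. There are $(p)_r/r$ cyclic sequences of $r$ distinct slots. Each is a cycle with probability at most $1/(p)_r$, since this prescribes $\pi_\ell$ at $r$ points. Summing $1/r$ over $r\le p$ proves the claim. The same bound holds for the corresponding number $z_\ell'$ of sinks.

The functions $\min\{g,2d\}$ and $g-\min\{g,2d\}$ are both nondecreasing in $g$. Hence the number of links in layer $\ell$ is at most
$$p+\max\{g_U-p_U,\ g_Y-p_Y\}+z_\ell+z_\ell'=\max\{g_U,g_Y\}+z_\ell+z_\ell'.$$
Since $\kappa g_U\le|U|+\kappa q$ and $\kappa g_Y\le|Y|+\kappa q$, the total cost is at most
$$\Phi(U,Y)+3\kappa q+105Dd+\sum_\ell(z_\ell+z_\ell').$$
From $\kappa\le\lambda\sqrt d$ we get $\kappa q\le2\lambda d$. The last sum has expectation at most $2\kappa(1+\ln2d)=O(\lambda d)$. Markov's inequality finishes the proof. ■

**Proof of Lemma 5:** We treat the deficient pairs with $j\le j'$, in the notation of Lemma 3. The other pairs are handled by transposing $\bar A$, exchanging sensors with actuators, and inverting each $\pi_\ell$.

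*Reduction to few configurations.* Let $B^+\subseteq W^+$ be the $d$ states that are not tails of $M$. The other columns of $A$ are independent, so no nonzero vector of $\ker A$ vanishes on $B^+$. Hence $\{\beta_x:x\in B^+\}$ is a basis. Define two families, which do not depend on the random choices.

- $\mathcal H_j$ consists of the hyperplanes spanned by all but at most $j$ vectors of this basis, together with at most $j-1$ core sensors.
- $\mathcal T_j$ consists of the sets formed by all core actuators in the span of at most $j-1$ core actuators, together with all actuator fillers at some set of at most $j-1$ homes.

Since $3\kappa d\le3\lambda d^{3/2}\le(2^\lambda d)^2$,
$$|\mathcal H_j|\,|\mathcal T_j|\le\big[(d+1)(\kappa d+1)^2(2d+1)\big]^j\le(3\kappa d)^{4j}\le(2^\lambda d)^{8j}. \tag{4}$$
By Lemma 2 and the choice of homes, every $T\in\mathcal T_j$ satisfies $|T|\le3\kappa(j-1)$. For each $H\in\mathcal H_j$, fix an ordered set $S_H$ of $\kappa$ core sensors missed by $H$.

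Let $(L,R)$ be deficient with $|L\cap W^+|=j$. By Lemma 3(iii), the basis vectors and core sensors located outside $L$ span a proper subspace. Extend it to a hyperplane $H$ by adding core sensors. At least $d-j$ basis vectors lie in $H$, and they extend to a basis of $H$ by at most $j-1$ core sensors. Thus $H\in\mathcal H_j$, and every member of $S_H$ is located in $L$.

All actuator homes lie in $W^-$. By Lemma 3(i) and (ii), some $T\in\mathcal T_j$ therefore contains all bundled actuators located outside $R$.

The *partner* of a bundled sensor is the actuator to which it is linked through the first slot of its bundle. Call $y\in S_H$ *lost* if its partner belongs to $T$ or is also the partner of an earlier member of $S_H$. The members that are not lost give links that cross $(L,R)$ and share no device. If fewer than $Dj$ members are lost, the $Dj$ backbone links of Lemma 3(iv) bring the total to at least $\kappa$. It remains to bound, for fixed $H\in\mathcal H_j$ and $T\in\mathcal T_j$, the probability that at least $h=Dj$ members are lost.

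*The probability bound.* Condition on the layers of the actuators. If a bundled sensor is in layer $\ell$ and the first slot of its bundle is $i$, call $(\ell,\pi_\ell(i))$ its *port*. There are $\kappa p$ ports. A port determines the partner, and each actuator corresponds to at most $2p/q$ ports.

Any $r$ distinct bundled sensors receive prescribed ports with probability at most
$$\big(e^2/(\kappa p)\big)^r. \tag{5}$$
Indeed, $(N)_r\ge(N/e)^r$ for $r\le N$. Applied within each bundle, this bounds the probability of the prescribed layers by $(e/\kappa)^r$. Distinct sensors in one layer have distinct first slots. Applied within each layer, the same inequality bounds the conditional probability of the prescribed permutation values by $(e/p)^r$.

Suppose that at least $h$ members are lost, and choose $h$ of them. For each, record a *witness*. This is its partner if the partner is in $T$. Otherwise it is the first member of $S_H$ with the same partner, and that member is not lost. There are $\binom\kappa h$ choices of the sensors and at most $(|T|+\kappa)^h\le(3\kappa j)^h$ choices of witnesses.

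Suppose that $h'\le h$ distinct sensors occur as witnesses. Their ports can be chosen in at most $(\kappa p)^{h'}$ ways. The partners of the $h$ chosen sensors are then determined, which leaves at most $(2p/q)^h$ choices for their ports. By (5), the probability in question is at most
$$\binom\kappa h(3\kappa j)^h\Big(\frac{2p}q\Big)^h\frac{e^{4h}}{(\kappa p)^h}
\le\Big(\frac{6e^5\kappa}{qD}\Big)^{Dj}
\le\Big(\frac{\kappa^2}{2\lambda^2d}\Big)^{1800\lambda j}
\le(2^\lambda d)^{-1800j}.$$
Here we used $\binom\kappa h\le(e\kappa/h)^h$, $6e^5<900$, $q\ge\lambda d/\kappa$, and (2).

By (4), and counting the transposed case, C2 fails with probability at most $2\sum_{j\ge1}2^{-1792j}<0.005$. ■

**Proof of Theorem 1:** Part (i) follows from Lemmas 1, 4 and 5. Every step takes polynomial time, since $\lambda\le\kappa\le|U|$.

For (ii), let $N=\max\{|U|,|Y|\}\ge d$, $D=\lceil N/d\rceil$ and $M'=M$. Link each sensor of $Y$ to its own new actuator on $W^-$, placing at most $D$ of these actuators on each state. Likewise, give each actuator of $U$ a link from its own new sensor on $W^+$, with at most $D$ of these sensors on each state. Add the backbone of strength $D$. Finally, add $\kappa$ completions of $\mathcal D(\bar A)$ on pairwise disjoint sets of devices from $U\cup Y$. They use at most $N$ links and give C1.

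Let $(L,R)$ be deficient, and assume by symmetry that $j\le j'$. By Lemma 3(iii), at least $\kappa$ sensors of $Y$ are in $L$. By Lemma 3(i), at most $D(j-1)$ of their new actuators are outside $R$. The backbone adds $Dj$ crossing links, so C2 holds. The cost is at most
$$3(|U|+|Y|)+N+21Dd\le3(|U|+|Y|)+43N\le23\,\Phi(U,Y).$$
The last assertion follows from (1) by taking minimum collections. ■

**Proof of Theorem 2:** If $\lambda\le3200$, use (3). Otherwise put
$$w=\lfloor(\lambda-1)/32\rfloor\ge100,\qquad h=\lceil\kappa/w\rceil,\qquad g=\lfloor wd/\kappa\rfloor .$$
Then $32w<\lambda\le33w$ and $32w<\kappa\le33w\sqrt d$. It follows that $2\le h\le34\sqrt d$ and $g\le d$. We take $d_0$ large enough for the estimates below; in particular, $3\kappa\le0.01wd$.

*The plant.* Partition a set of $n=d+h-1+k$ states in two arbitrary ways, as $P\cup Q$ and as $P'\cup V\cup G$, with
$$|P|=d+h-1,\quad|Q|=k,\qquad|P'|=h-1,\quad|V|=d-g+k,\quad|G|=g.$$
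The edges are all those from $P$ to $P'$ and all those from $Q$ to $V$. A maximum matching has $h-1+k$ edges, so the deficiency is $d$. Each state of $G$ is a source. Every other source contains $P$ or $Q$, and every sink contains $P'$ or $V$. So there are at most two other sources and at most two sinks.

Place $w$ sensors on each state of $P$ and $\kappa$ in each sink. After $k$ failures, at most $h-1$ states of $P$ have no sensor. These can be matched into $P'$, and $Q$ can be matched into $V$. So the collection is $k$-robust.

Place $\kappa$ actuators in each source and one on each state of $V$. After $k$ failures, the states of $V$ without an actuator can be matched from $Q$, and $P'$ can be matched from $P$. So this collection is also $k$-robust. Therefore
$$\max\{a_k,s_k\}\le wd+d+3\kappa\le1.02wd.$$
We show that every $k$-resilient design has at least $1.1wd$ links. This gives $\mathrm{OPT}-\Phi^*\ge0.08wd$, which proves the theorem.

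*Counting links.* Suppose that there are fewer than $1.1wd$ links. At least $\kappa g\ge0.99wd$ of them end in $G$, so fewer than $0.11wd$ end in $V$. Call a state of $P$ *light* if it sends at most $w/4$ links to $V$ and at most $8w$ links in total. Fewer than $0.44d$ states violate the first condition, and fewer than $0.14d$ violate the second. So at least $0.4d$ states are light.

A set $G'\subseteq G$ *captures* a state if all links from that state to $G$ end in $G'$. We claim that some $G'$ with $|G'|\le h$ captures at least $2h$ light states. If $g\le h$, take $G'=G$.

If $g>h$, then $\rho=w^2d/\kappa^2\ge g/h>1$. Since $32w<\lambda$, definition (2) gives $(1024\rho)^{32w}<d$. Hence
$$(2\rho)^{8w}<d^{1/4},\qquad \rho<\sqrt d,\qquad w<\log_2d .$$
In particular, $h\ge\sqrt{d/\rho}>d^{1/4}\ge16w$ for large $d$. A uniformly random $h$-subset of $G$ captures a given light state with probability at least
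$$\Big(\frac{h-8w}{g}\Big)^{8w}\ge(2\rho)^{-8w}>d^{-1/4}.$$
Some choice therefore captures at least $0.4d^{3/4}\ge2h$ light states, as claimed.

Let $L$ consist of $h+|G'|$ captured light states, and let $R=V\cup(G\setminus G')$. Then $|L|+|R|=n+1$, and the pair is deficient. Every crossing link ends in $V$. The number of such links is thus at most $2h\cdot w/4\le(\kappa+w)/2<\kappa$, contradicting Lemma 1. ■

**Proof of Lemma 6:** We use a sample-compression argument in the style of [17]. Take a minimum $k$-robust collection and a core of it. Pad the collection to $\kappa g$ actuators, where $g=\lceil a_k/\kappa\rceil$, and split it into groups of size $\kappa$ with one group inside each source.

Make $m$ independent uniform draws from each group, and install a new actuator at the state of each draw. Call a draw *active* if it selects a core actuator. Fix $d$ states whose vectors $\alpha_x$ form a basis, and install $\Delta=\lfloor m/d\rfloor$ *extra* actuators on each. The new collection has at most $mg+m\le m(a_k/\kappa+2)$ members, with at least $m$ in every source.

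Suppose that it is not $(m-1)$-robust. Then some hyperplane misses fewer than $m$ of the active draws and extra actuators. These devices span the whole space. By extending the span of those that the hyperplane contains, we may assume that it is spanned by $d-1$ of them. It misses at least $\Delta$ extra actuators, and hence fewer than $m-\Delta$ active draws.

Fix a subset of the basis and a set $I$ of at most $d-1$ draws, and condition on the outcomes in $I$. Suppose that these draws are active and, with the chosen basis vectors, span a hyperplane. That hyperplane misses at least $\kappa$ core actuators. The number of active draws outside $I$ that it misses is therefore a sum of independent indicators with mean at least $m-d$. Since $\Delta-d\ge m/(2d)$, Chernoff's inequality shows that this number is below $m-\Delta$ with probability at most $e^{-m/(8d^2)}$.

The probabilities that the individual draws are active sum to at most $md$. So the expected number of sets $I$ consisting of active draws is at most $\sum_{i<d}(md)^i\le(md)^d$. The probability of failure is thus at most $(2md)^de^{-m/(8d^2)}$. This is less than $1$, because
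$$m/(8d^3)\ge8m^{1/4}>2\ln m\ge\ln(2md).\qquad ■$$

**Proof of Theorem 3:** A minimum $(m-1)$-robust collection has at most $m$ devices on any state. It can therefore be found by F3, using $m$ parallel copies of each $\alpha_x$ and quota $m$ for each source. If $\kappa<512d^4$, do this with $m=\kappa$.

Otherwise write $\kappa=\sum_im_i$ with $256d^4\le m_i<512d^4$, and take the disjoint union $U$ of minimum $(m_i-1)$-robust collections. Under $k$ failures, some part $i$ loses at most $m_i-1$ members, so $U$ is $k$-robust. By Lemma 6, $|U|\le a_k+2\kappa$.

Construct $Y$ in the same way. Then $\Phi(U,Y)\le\Phi^*+6\kappa$. Since $\kappa\le\lambda d$ and $\Phi^*\ge3\kappa$, both assertions follow from Theorem 1 and (1). ■

**Proof of Theorem 4:** The connection between fault tolerance in rank three and vectors in general position was used in [8] for rational matrices. Here the dependencies must come from a zero pattern alone.

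Let a graph $(V,E)$ and an integer $\tau\le|V|$ form an instance of Vertex Cover. Add isolated vertices so that $|V|\ge\tau+4$, and put $k=|V|+|E|-\tau-3\ge|E|+1$. Index the rows of $\bar A$ by $V\cup E\cup Z$, where $|Z|=k$. There are three kinds of columns:

- $|V|-3$ columns with support $V\cup Z$;
- for each edge $vw$, one column with support $\{v,w,vw\}\cup Z$;
- a set $P$ of $k+3$ columns with support $Z$.

The matrix is square. Assign the columns to states so that all edge columns, and at least one column of the first kind, belong to states of $Z$. Every state has an edge to every state of $Z$, and receives an edge from $Z$. So the plant is strongly connected.

The columns in $P$ span $\mathbb R^Z$, so $\alpha_z=0$ for $z\in Z$. The columns of the first kind leave the vectors $\alpha_v$, $v\in V$, spanning a three-dimensional space, with any three independent. Each edge column makes $\alpha_{vw}$ a generic combination of $\alpha_v$ and $\alpha_w$. Hence $d=3$. The kernel of $A$ is therefore the kernel of the generic $k\times(k+3)$ block on $P$, and no nonzero kernel vector vanishes at three states of $P$.

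The triples $\{v,w,vw\}$ are dependent. Any other three distinct elements of $V\cup E$ have distinct representative vertices. They are independent, as one sees by specializing the coefficients of the combinations.

Every $k$-robust collection has at least $k+3$ members. A collection of exactly $k+3$ actuators is $k$-robust if and only if any three of them are independent. Equivalently, they occupy distinct elements of $V\cup E$, and the $\tau$ unused elements meet every triple $\{v,w,vw\}$. This is possible exactly when the graph has a vertex cover of size at most $\tau$. If there is no such cover, (1) gives $\mathrm{OPT}>3(k+3)$.

If there is one, take such actuators, place one sensor on each state of $P$, and link the two collections bijectively. After $k$ failures three links survive, say from states $y_i$ to states $u_i$ for $i=1,2,3$. So (a) holds. Suppose that
$$\Big(A+\sum_{i=1}^3\mathbf e_{u_i}\mathbf e_{y_i}^\top\Big)\xi=0.$$
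Reducing modulo $\operatorname{im}A$ gives $\xi_{y_i}=0$ for each $i$. Then $A\xi=0$, and hence $\xi=0$. The matrix is nonsingular, so (b) holds. Thus $\mathrm{OPT}\le3(k+3)$ if and only if the vertex cover exists. ■

## References

[1] S. Pequito, F. Khorrami, P. Krishnamurthy and G. J. Pappas, "Analysis and design of actuation-sensing-communication interconnection structures towards secured/resilient closed-loop systems," arXiv:1511.02963, 2015.

[2] S. Pequito, S. Kar and A. P. Aguiar, "A framework for structural input/output and control configuration selection in large-scale systems," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[3] S. Moothedath, P. Chaporkar and M. N. Belur, "Optimal feedback selection for structurally cyclic systems with dedicated actuators and sensors," arXiv:1706.07928, 2017.

[4] R. Gundeti, S. Moothedath and P. Chaporkar, "Verification and design of resilient closed-loop structured system," arXiv:1712.08407, 2017.

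[5] N. Popli, S. Pequito, S. Kar, A. P. Aguiar and M. Ilić, "Selective strong structural minimum cost resilient co-design for regular descriptor linear systems," arXiv:1704.01157, 2017.

[6] F. Hommelsheim, M. Mühlenthaler and O. Schaudt, "How to secure matchings against edge failures," arXiv:1805.01299, 2018.

[7] X. Liu, S. Pequito, S. Kar, B. Sinopoli and A. P. Aguiar, "Minimum sensor placement for robust observability of structured complex networks," arXiv:1507.07205, 2015.

[8] M. Bentert, F. V. Fomin, P. A. Golovach and L. Morelle, "Fault-tolerant matroid bases," *ESA*, 2025; full version arXiv:2506.22010.

[9] M. Kundu, S. Nandi and S. Saurabh, "When elements fail: Weighted fault-tolerant matroid bases," arXiv:2611.16333, 2026.

[10] Q. Wang and D. Dong, "Algorithms for robust dedicated actuator placement," arXiv:2611.15205, 2026.

[11] V. Pichai, M. E. Sezer and D. D. Šiljak, "A graph-theoretic characterization of structurally fixed modes," *Automatica*, vol. 20, 1984.

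[12] C.-T. Lin, "Structural controllability," *IEEE Trans. Autom. Control*, vol. 19, 1974.

[13] K. P. Eswaran and R. E. Tarjan, "Augmentation problems," *SIAM J. Comput.*, vol. 5, 1976.

[14] A. W. Marcus, D. A. Spielman and N. Srivastava, "Interlacing families IV: Bipartite Ramanujan graphs of all sizes," *FOCS*, 2015.

[15] M. B. Cohen, "Ramanujan graphs in polynomial time," *FOCS*, 2016.

[16] N. Alon and F. R. K. Chung, "Explicit construction of linear sized tolerant networks," *Discrete Math.*, vol. 72, 1988.

[17] N. Littlestone and M. K. Warmuth, "Relating data compression and learnability," technical report, University of California, Santa Cruz, 1986.
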